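\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Bt}{\mathrm{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Every large vertex-transitive network of degree and co-degree at least three\\ has block-model communities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Bayesian stochastic block model splits the next-nearest-neighbour ring once it has a few tens of nodes, although all its nodes are equivalent. This has been attributed to local wiring. We prove that the equivalence of the nodes is itself enough. Take the Bernoulli block model with $\mathrm{Beta}(\alpha,\alpha)$ priors and any number of blocks. There is a size $n_0(\alpha)$ such that a vertex-transitive graph on $n\ge n_0$ nodes has a partition preferred to no partition if and only if its degree satisfies $3\le d\le n-4$. One finite Ramsey community number therefore serves all these graphs, including Ramanujan Cayley graphs without short cycles and dense quasirandom graphs such as the Paley graphs. The blocks need not be assortative. For Cayley graphs with $d\ge3$ and $d/n$ small, the best partition saves a constant fraction of the description length. Regularity cannot replace symmetry: for $\alpha=1$, a random regular graph of fixed degree is split with probability $O(1/n)$. The proof combines an entropy inequality for orbits of finite simple groups with one consequence of their classification.
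\end{abstract}

\maketitle

% ======================================================================
\section{Introduction}
% ======================================================================

Dividing a network into communities is among the most common ways of summarising it~\cite{fortunato}. The stochastic block model (SBM)~\cite{holland} gives the division a statistical meaning. A partition is accepted when its Bayesian evidence exceeds that of the undivided network, and the integration over parameters protects this comparison against fitting noise~\cite{peixoto}. An accepted partition is usually read as a sign that the nodes are of different kinds.

That reading can fail. Triadic closure produces communities among nodes that follow identical rules~\cite{bianconi}. Vazquez~\cite{emergence} defined the \emph{Ramsey community number} $r_\kappa$ as the size at which a family of networks almost certainly has communities. His simulations gave finite values for local growth rules and none for their degree-preserving randomisations, and he suggested that local structure is necessary for the effect. He then solved a case in which the nodes are exactly equivalent~\cite{ring}. The balanced cut of the ring of degree four wins beyond about $35$ nodes, whereas that of the plain cycle never does. Later calculations treat the pseudofractal web~\cite{web}, diamond lattices~\cite{diamond} and caveman graphs~\cite{power}. Each of these evaluates chosen partitions of a particular locally wired graph.

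The ring raises a question of the kind that gave $r_\kappa$ its name: how large can a network of equivalent nodes be and still avoid communities? Networks of equivalent nodes are the vertex-transitive graphs. Many have neither the short cycles nor the narrow seams of the ring, and some are standard deterministic substitutes for random graphs~\cite{lps}. Here we answer the question for the detection rule of Ref.~\cite{ring}, extended to any number of blocks.

Beyond a size that depends only on the prior, the vertex-transitive graphs without communities are exactly the empty graphs, the perfect matchings, the unions of equal cycles, and their complements. Every other one is split, whatever its degree, girth or expansion. The threshold found for the ring is thus part of a complete classification, and locality is not needed for it. Throughout, a community is a block of the SBM, which need not be denser inside than outside.

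Our partitions are built from orbits of groups of automorphisms. It is classical that orbit partitions are equitable~\cite{godsil}, and equitable partitions have been studied as analogues of the SBM~\cite{barucca}. Subgroup orbits have also been used to find poorly expanding sets in Ramanujan graphs~\cite{kamber}. The difficulty here is the size of the orbits. Those larger than $n/d$ need not carry any signal, and those smaller than $\sqrt{n/d}$ require too many parameters. Most of the work goes into reaching the window between these sizes for an arbitrary transitive group, and into dense graphs, where the window closes.

Section~\ref{sec:model} defines the rule and Sec.~\ref{sec:ratio} bounds the evidence ratio. Section~\ref{sec:orbits} contains the group theory. The classification is proved in Sec.~\ref{sec:transition}. Section~\ref{sec:kappa} draws the consequences for $r_\kappa$ and treats randomised networks, and Sec.~\ref{sec:conclusions} concludes.

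% ======================================================================
\section{Model and detection rule}
\label{sec:model}
% ======================================================================

\subsection{Vertex-transitive networks}

Graphs are finite and simple, and need not be connected. A graph on a set $V$ of $n$ nodes is \emph{vertex-transitive} if a group $G$ of automorphisms acts transitively on $V$. It is a \emph{Cayley graph} if $G$ can be chosen with trivial node stabilisers. We write $d$ for the degree, so that $n-1-d$ is the co-degree, and put
\[
m=\frac{nd}{2},\qquad N=\binom n2,\qquad \rho=\frac mN=\frac{d}{n-1}.
\]
For $d\ge1$ we also use $t=1/\rho$ and $\tau=\log t$. Note that $dt<n\le2dt$.

\subsection{Stochastic block model evidence}

Let $\sigma$ partition $V$ into $K$ nonempty labelled blocks of sizes $n_1,\dots,n_K$. The block pair $r\le s$ holds $e_{rs}$ edges among $N_{rs}$ node pairs, where $N_{rs}=n_rn_s$ for $r\ne s$ and $N_{rr}=\binom{n_r}2$. Fix $\alpha>0$. With a $\mathrm{Beta}(\alpha,\alpha)$ prior on each connection probability and a symmetric Dirichlet prior on the label frequencies, the evidence is
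\begin{equation}
P(\sigma)=\Lambda(\sigma)\prod_{r\le s}b(e_{rs},N_{rs}),
\label{eq:model}
\end{equation}
where
\[
b(e,N')=\frac{\Bt(e+\alpha,N'-e+\alpha)}{\Bt(\alpha,\alpha)},\qquad
\Lambda(\sigma)=\frac{\Gamma(K\alpha)}{\Gamma(n+K\alpha)}\prod_r\frac{\Gamma(n_r+\alpha)}{\Gamma(\alpha)}.
\]
The undivided network, $K=1$, has evidence $b(m,N)$. Define
\begin{equation}
R(\sigma)=\frac{P(\sigma)}{b(m,N)},\qquad R_*=\max_{\sigma:\,K\ge2}R(\sigma).
\end{equation}
The graph is \emph{split} if $R_*>1$. Replacing the graph by its complement leaves every $R(\sigma)$ unchanged.

For $K=2$, Eq.~\eqref{eq:model} is the evidence of Ref.~\cite{ring}. There the null is also charged for an unused label, which multiplies $R$ by a factor of order $n^\alpha$. The bounds in Theorem~\ref{thm:main} give the same classification under either convention.

Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$, unless stated otherwise, and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

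% ======================================================================
\section{Bounds on the evidence ratio}
\label{sec:ratio}
% ======================================================================

This section applies to any $d$-regular graph.

\subsection{Likelihood gain and Occam factors}

Let $D(\theta\Vert\rho)$ be the relative entropy of two Bernoulli laws. The likelihood gain and label entropy of $\sigma$ are
\[
\cL=\sum_{r\le s}N_{rs}\,D\!\left(\frac{e_{rs}}{N_{rs}}\Big\Vert\rho\right),\qquad
S=\sum_r\frac{n_r}n\log\frac n{n_r}.
\]
Pairs with $N_{rs}=0$ are omitted throughout. Define the Occam factor $\phi(e,N')$ as $b(e,N')$ divided by $\max_\theta\theta^e(1-\theta)^{N'-e}$, so that $\phi<1$ for $N'\ge1$. With $\phi_{rs}=\phi(e_{rs},N_{rs})$ and $\phi_0=\phi(m,N)$,
\begin{equation}
R(\sigma)=\Lambda(\sigma)\,\ee^{\cL}\,\phi_0^{-1}\prod_{r\le s}\phi_{rs}.
\label{eq:R}
\end{equation}
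Stirling's formula gives, uniformly in $0\le e\le N'$,
\begin{equation}
\phi(e,N')\asymp\big[(e+1)(N'-e+1)\big]^{\alpha-1/2}(N'+1)^{1/2-2\alpha}.
\label{eq:phi}
\end{equation}

\begin{lemma}\label{lem:cost}
Suppose $\sigma$ consists of $k\ge1$ blocks of size at most $h$, covering $j$ nodes, and at most one further block. Then
\begin{gather}
\log R(\sigma)\ge\cL-nS-C\big(k^2\log 2h+k\log n\big),\label{eq:cost}\\
nS\le\sum_{r\le k}n_r\log\frac{3n}{n_r}\le j\log\frac{3kn}{j}.\label{eq:label}
\end{gather}
\end{lemma}

\begin{proof}
We have $\Gamma(n_r+\alpha)/\Gamma(\alpha)\ge\alpha\,n_r!/n_r$ and $\Gamma(n+K\alpha)/\Gamma(K\alpha)\le n!\,(n+1)^{\lceil K\alpha\rceil}$. Since $n!/\prod n_r!\le\ee^{nS}$, it follows that $\Lambda\ge\ee^{-nS}n^{-CK}$. Also $\phi_0\le1$, and $\phi_{rs}\ge(N_{rs}+1)^{-C}$ by Eq.~\eqref{eq:phi}. This proves Eq.~\eqref{eq:cost}. The further block contributes at most $j$ to $nS$, and concavity of the logarithm then gives Eq.~\eqref{eq:label}.
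\end{proof}

We use three estimates of $\cL$. First, suppose some collection of block pairs holds $e'$ edges among $N'$ node pairs. Convexity and the inequality $D(\theta\Vert\rho)\ge\theta\log(\theta/\rho)-\theta+\rho$ give
\begin{equation}
\cL\ge e'\log\frac{e'}{\rho N'}-e'+\rho N'.
\label{eq:logsum}
\end{equation}

Second, for $d\ge1$ let $\psi_{rs}$ be the joint law of the labels at the two ends of a uniformly random directed edge. Both marginals are $\pi_r=n_r/n$. Let $I\le S$ be the mutual information of these labels. Then
\begin{equation}
mI-d\le\cL\le mI+\min\{2m,\,(2d^2+d)K\}.
\label{eq:info}
\end{equation}
Indeed, $e_{rs}/(\rho N_{rs})$ equals $(1-1/n)\psi_{rs}/(\pi_r\pi_s)$, with an extra factor $n_r/(n_r-1)$ when $r=s$. The terms of $\cL$ coming from absent edges have a sum between $0$ and $\sum e_{rs}^2/N_{rs}$, because $\theta-\theta^2\le-(1-\theta)\log(1-\theta)\le\theta$ and by the log-sum inequality. Finally $e_{rs}/N_{rs}\le2d/n_r$ and $\sum_se_{rs}\le dn_r$, so
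\begin{equation}
\sum_{r\le s}\frac{e_{rs}^2}{N_{rs}}\le\min\{m,2d^2K\},\qquad
\sum_re_{rr}\log\frac{n_r}{n_r-1}\le\min\{m,dK\}.
\label{eq:small}
\end{equation}
Up to sign and normalisation, $mI-nS$ is the quantity behind Bowen's $f$-invariant~\cite{bowen} and the edge--vertex entropy inequality for random regular graphs~\cite{backhausz}.

Third, let $f(u,v)$ be $1-\rho$ on edges, $-\rho$ on non-edges and $0$ on the diagonal. Let $\Pi$ be the orthogonal projection onto functions that are constant on blocks. Pinsker's inequality $D(\theta\Vert\rho)\ge2(\theta-\rho)^2$ gives, in the Frobenius norm,
\begin{equation}
\cL\ge\sum_{r,s}\frac1{n_rn_s}\Big(\sum_{u\in r,\,v\in s}f(u,v)\Big)^2=\|\Pi f\Pi\|^2.
\label{eq:frob}
\end{equation}

\subsection{Three sufficient conditions for a split}

Call a family of disjoint node sets, or \emph{cells}, \emph{tight} if the neighbours of each cell meet at most $3d$ cells of the family.

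\begin{lemma}\label{lem:win}
Let $d\ge3$. There is an absolute constant $\beta\in(0,\frac12)$ for which the following hold.

(i) Suppose $n$ is large and some set of between $n/200$ and $199n/200$ nodes has at most $\beta m$ boundary edges. Then $\log R_*\ge cm$.

(ii) Suppose $d$ is large, and two equal or disjoint sets, each of at least $n/2000$ nodes, have edge density at most $\rho/2$ between them. Then $\log R_*\ge cm$.

(iii) Suppose $t$ is large, a tight family has cell sizes in $[h_1,h_2]\subseteq[t^{0.52},t]$, and its union contains $E\ge1$ edges. Then
\begin{equation}
\log R_*\ge E\log\frac{Et}{9mh_2}-n\log\frac{2n}{h_1}-m.
\label{eq:cells}
\end{equation}
\end{lemma}

\begin{proof}
(i) Use the set and its complement. Write $s_2$ for the binary entropy. Fano's inequality gives $I\ge S-s_2(\beta)$, and $m-n\ge m/3$. By Eqs.~\eqref{eq:cost} and~\eqref{eq:info},
\[
\log R\ge m\big[\tfrac13s_2(1/200)-s_2(\beta)\big]-d-C\log n.
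\]
Choose $\beta$ so that the bracket is positive.

(ii) Use the given sets and the remaining nodes as blocks. Equation~\eqref{eq:logsum} gives $\cL\ge cm$, and the costs are $O(n)=O(m/d)$.

(iii) Use the $k\le n/h_1$ cells and the remaining nodes. By tightness, the pairs of cells that carry an edge contain at most $\frac12n\cdot3dh_2=3mh_2$ node pairs. Equation~\eqref{eq:logsum} gives the first term, and $S\le\log(k+1)$ gives the second. Since $k\le nt^{-0.52}$ and $n\le2dt$, the last term of Eq.~\eqref{eq:cost} is at most $Cmt^{-0.04}\log2t\le m$.
\end{proof}

% ======================================================================
\section{Orbits of intermediate size}
\label{sec:orbits}
% ======================================================================

\subsection{An entropy inequality for simple groups}

A large subgroup could have small orbits by having large intersections with the node stabilisers. The next lemma shows that, on average, this cannot happen in a simple group. We write $S(\cdot)$ for Shannon entropy.

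\begin{lemma}\label{lem:entropy}
Let a finite simple group $T$ act transitively on a set $\Omega$, and put $\vartheta=\log|\Omega|/\log|T|$. Let $\omega$ be uniform on $\Omega$, and let $X$ be any random element of $T$ independent of $\omega$. Then
\begin{equation}
S(X\omega\mid\omega)\ge\vartheta\,S(X).
\end{equation}
In particular, every subgroup $T_1\le T$ satisfies
\begin{equation}
\frac1{|\Omega|}\sum_{\omega\in\Omega}\log|T_1\omega|\ge\frac{\log|T_1|}{\log|T|}\,\log|\Omega|.
\label{eq:orbit}
\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi(X)=S(X\omega\mid\omega)-\vartheta S(X)$. This is a continuous function of the law of $X$ and is invariant under conjugating $X$. It vanishes when $X$ is constant or uniform.

Let $X,Y,\omega$ be independent and let $Z=XY$. Since $Y\omega$ is uniform and $X$ is independent of $(\omega,Y\omega)$, the chain rule gives
\begin{align*}
S(Y\omega\mid\omega)+S(X\omega\mid\omega)&=S(Y\omega,Z\omega\mid\omega)\\
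&=S(Z\omega\mid\omega)+S(Y\omega\mid\omega,Z\omega)\\
&\ge S(Z\omega\mid\omega)+S(Y\omega\mid\omega,Z).
\end{align*}
Also $S(X)+S(Y)=S(Z)+S(Y\mid Z)$. Writing $Y_z$ for $Y$ conditioned on $Z=z$, we obtain
\begin{equation}
\Phi(X)+\Phi(Y)\ge\Phi(XY)+\sum_z\Pr(Z=z)\,\Phi(Y_z).
\end{equation}
Hence the product of two independent minimisers of $\Phi$ is a minimiser.

Suppose $\min\Phi<0$, and choose a minimiser $X$ of largest entropy. It is not constant. Let $Y$ be an independent copy of any conjugate of $X$. Then $XY$ is a minimiser, so $S(XY)\le S(X)=S(XY\mid Y)$. Therefore $XY$ is independent of $Y$. This means that the law of $X$ is invariant under right multiplication by $y'y^{-1}$ for all $y,y'$ in the support of $Y$.

The subgroup of right multiplications preserving the law of $X$ thus contains a nontrivial conjugacy class. By simplicity it is $T$. So $X$ is uniform and $\Phi(X)=0$, a contradiction. Equation~\eqref{eq:orbit} is the case of $X$ uniform on $T_1$.
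\end{proof}

Showing that extremisers are closed under convolution is Ball's device from the theory of Brascamp--Lieb inequalities; see Ref.~\cite{bcct}. For a symmetric group and the subgroup permuting a fixed subset of its letters, the analogue of Eq.~\eqref{eq:orbit} follows from Theorem~1.9 of Bristiel and Caputo~\cite{bristiel}.

\subsection{Descending through subgroups}

We use the classification of finite simple groups only through the following statement.

\medskip
\noindent\textbf{Fact.} \emph{Every sufficiently large nonabelian finite simple group $T$ has a proper subgroup of index at most $|T|^{0.44}$.}
\medskip

For alternating groups, take a point stabiliser. For groups of Lie type, the least index of a proper subgroup is listed in Table~4 of Ref.~\cite{guest}. Comparison with the group orders shows that it is at most $|T|^{3/7+o(1)}$, the extreme case being the Ree groups ${}^2G_2$. The Fact is closely related to Lev's theorem on large subgroups~\cite{lev}.

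For a group $H$ acting on $V$, put $x_H(v)=\log|Hv|$.

\begin{lemma}\label{lem:chain}
Let $G$ be transitive on $V$, and let $t<n$ be sufficiently large. There is a subgroup $H\le G$ with one of the following properties.

(I) At least half of the nodes have $x_H\le0.98\tau$, and at least $2\%$ have $x_H\ge0.529\tau$.

(II) $H$ is normal of prime index in a subgroup $H^+\le G$, and at least $48\%$ of the nodes have both $x_H<0.529\tau$ and $x_{H^+}>0.98\tau$.
\end{lemma}

\begin{proof}
Descend from $G$ as follows. Given a nontrivial group $H^+$, choose a maximal normal subgroup $M$ and put $T=H^+/M$. If the Fact applies to $T$, choose $T_1<T$ with $|T_1|\ge|T|^{0.56}$. Otherwise take $T_1=1$. The next group $H$ is the preimage of $T_1$.

Stop at the first $H$ for which at least half of the nodes have $x_H\le0.98\tau$. The trivial group has this property and $G$ does not. So $H$ has a predecessor $H^+$, and more than half of the nodes have $x_{H^+}>0.98\tau$. If $T$ has prime order and (I) fails, then (II) holds.

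Suppose $T$ is nonabelian, and let $O$ be an $H^+$-orbit with $\log|O|>0.98\tau$. The $M$-orbits in $O$ have a common size $a$, and $T$ acts transitively on their set $\Omega$. A node $v\in\omega\in\Omega$ has $x_H(v)=\log a+\log|T_1\omega|$. Hence the mean of $x_H$ on $O$ is at least
\[
0.56\log|O|-C_0
\]
for an absolute constant $C_0$. For large $T$ this follows from Eq.~\eqref{eq:orbit}, and for bounded $T$ it follows from $|\Omega|\le|T|$.

Now $x_H\le\log|O|$ on $O$, and $(0.56-0.54)/(1-0.54)>0.04$. For large $t$, at least $4\%$ of $O$ must therefore have $x_H\ge0.54\log|O|>0.529\tau$. Such orbits cover more than half of $V$, which gives (I).
\end{proof}

\subsection{From orbits to cells}

Let $H$ be a group of automorphisms. All nodes of one $H$-orbit have the same number of neighbours in any given $H$-orbit. The neighbours of an orbit therefore meet at most $d$ orbits, and any family of orbits is tight. If $u$ and $v$ are adjacent, every node of $Hu$ has a neighbour in $Hv$, and conversely. Thus
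\begin{equation}
|x_H(u)-x_H(v)|\le\log d\qquad\text{for every edge }uv.
\label{eq:lip}
\end{equation}

In case (II) the orbit sizes drop by a large prime factor, with no subgroup in between. We then cut the orbits into arcs, as one cuts a ring.

\begin{lemma}\label{lem:arcs}
Let $H$ be normal of prime index $p$ in a group $H^+$ of automorphisms. Let $J\subseteq[0,0.6\tau]$ be a closed interval of length at most $0.001\tau$. For large $t$, the set
\[
W=\{v:\ x_H(v)\in J,\ x_{H^+}(v)\ge0.9\tau\}
\]
is the union of a tight family with cell sizes in $[t^{0.6},4t^{0.601}]$.
\end{lemma}

\begin{proof}
Assume $W$ is nonempty. It is $H^+$-invariant by normality. Fix $g\in H^+\setminus H$. Each $H^+$-orbit in $W$ consists of $p$ equally large $H$-orbits, which $g$ permutes cyclically.

Put $a=\ee^{\min J}$ and $\ell=\lceil t^{0.6}/a\rceil$. Then $\ell\le2t^{0.6}/a\le t^{0.899}/a\le p$. Cut each cycle of $H$-orbits into arcs of at least $\ell$ and fewer than $2\ell$ consecutive orbits. The union of the orbits in an arc is a cell, and its size is in the stated range.

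Consider a cell $O\cup gO\cup\dots\cup g^{j-1}O$. The neighbours of $O$ meet at most $d$ orbits. So the neighbours of the cell in $W$ lie in at most $d$ runs of $j<2\ell$ consecutive orbits. Each run meets at most three arcs.
\end{proof}

% ======================================================================
\section{The size-driven transition}
\label{sec:transition}
% ======================================================================

\begin{theorem}\label{thm:main}
For every $\alpha>0$ there are $n_0$ and $\delta>0$ such that every vertex-transitive graph of degree $d$ on $n\ge n_0$ nodes satisfies the following.

(a) If $d\le2$ or $d\ge n-3$, then $R_*<1$. More precisely, $R_*\le n^{-\alpha-\min(\alpha,1/2)+o(1)}$ uniformly as $n\to\infty$.

(b) If $3\le d\le n-4$, then $\log R_*\ge n^{\delta}$.
\end{theorem}

\begin{theorem}\label{thm:cayley}
For every $\alpha>0$ there is $c>0$ such that every Cayley graph with $3\le d\le cn$ has
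\[
\log R_*\ge c\,m\log(n/d).
\]
Every partition of maximum evidence of such a graph has at least $(n/d)^c$ blocks.
\end{theorem}

In the range of Theorem~\ref{thm:cayley}, the description length $-\log b(m,N)$ of the undivided network is of order $m\log(n/d)$. The partition therefore saves a constant fraction of it.

By complementation we may assume $\rho\le\frac12$. Put $\gamma=\beta/1000$, with $\beta$ from Lemma~\ref{lem:win}, and let $t_0$ be a sufficiently large constant. We treat $d\le2$ first. For $d\ge3$ we treat the two sparse ranges, where $t\ge t_0$, and then the dense range $t<t_0$.

\subsection{Degree at most two: no emergence}

Let $K\ge2$ and $\mu=\min(\alpha,\frac12)$. Since $m\le n$ and $I\le S$, Eq.~\eqref{eq:info} gives $\cL\le nS+10K$. This also holds for $d=0$, where $\cL=0$.

Let block $1$ be a largest block. Log-convexity gives $\Gamma(n+K\alpha)\ge\Gamma(n+\alpha)(n-1)^{(K-1)\alpha}$. By Stirling's formula,
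\[
\Lambda\,\ee^{nS}\le C^K\,\Gamma(K\alpha)\Big(\frac{n_1}n\Big)^{\alpha-1/2}\prod_{r\ge2}\frac{n_r^{\alpha-1/2}}{n^\alpha}\le\ee^{CK\log K}n^{-\mu}.
\]
Equation~\eqref{eq:R} now yields
\begin{equation}
R(\sigma)\le n^{-\mu}\,\ee^{CK\log K}\,\phi_0^{-1}\prod_{r\le s}\phi_{rs}.
\label{eq:upper}
\end{equation}
By Eq.~\eqref{eq:phi}, $\phi(e,N')\le C(N')^{-\mu}$. Together with $\phi<1$, this shows that $\phi\le\ee^{-c}$ whenever $N'\ge1$. The bound applies to all $\binom K2$ pairs of distinct blocks. Since $\phi_0\ge n^{-C}$, we get $R\le\exp(-c\log^2n)$ if $K\ge\log n$.

Suppose $K<\log n$. Choose blocks $r,s$, possibly equal, with $e_{rs}\ge m/K^2$. For $d=0$ take $r=s=1$. Both blocks have at least $n/(4K^2)$ nodes, so Eq.~\eqref{eq:phi} gives $\phi_{rs}=\phi_0\,n^{o(1)}$.

Choose any $s'\ne s$. Then $(e_{rs'}+1)/N_{rs'}\le C/n_r=n^{-1+o(1)}$, so $\phi_{rs'}\le n^{-\alpha+o(1)}$. At least $\binom K2-2$ factors of size at most $\ee^{-c}$ remain in Eq.~\eqref{eq:upper}, and they absorb $\ee^{CK\log K}$ up to a constant. Hence $R\le n^{-\alpha-\mu+o(1)}$, which proves Theorem~\ref{thm:main}(a).

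\subsection{Sparse graphs of small degree}
\label{sec:small}

Assume $t\ge t_0$ and $3\le d\le t^\gamma$. We first show that either the graph has a sparse cut, or each subgroup has most of its nodes in orbits of nearly one size.

For $H\le G$, let $y_1$ be the largest number with $|\{x_H<y_1\}|\le n/200$. Let $y_2$ be the smallest number with $|\{x_H>y_2\}|\le n/200$. At least $99\%$ of the nodes have $x_H$ in the interval $J_H=[y_1,y_2]$.

For $y_1<y<y_2$, the set $\{x_H\le y\}$ has between $n/200$ and $199n/200$ nodes. By Eq.~\eqref{eq:lip}, the integral over $y$ of its number of boundary edges is at most $m\log d\le\gamma m\tau$. If $y_2-y_1>0.001\tau$, one of these sets has at most $\beta m$ boundary edges, and Lemma~\ref{lem:win}(i) gives $\log R_*\ge cm$. We may therefore assume that every $J_H$ has length at most $0.001\tau$.

Apply Lemma~\ref{lem:chain}. In case (I), $J_H$ contains a value at most $0.98\tau$ and a value at least $0.529\tau$. Hence $J_H\subseteq[0.528\tau,0.981\tau]$. Take as cells the $H$-orbits with $x_H\in J_H$. In case (II), $J_H\subseteq[0,0.53\tau]$ and $\min J_{H^+}\ge0.979\tau$. Take the cells of Lemma~\ref{lem:arcs} with $J=J_H$.

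In both cases the cells form a tight family that covers at least $98\%$ of the nodes, and
\[
E\ge0.96m,\qquad h_2/h_1\le4t^{0.001},\qquad\Delta:=\log(t/h_2)\ge0.019\tau.
\]
Moreover $\log(2n/h_1)\le\Delta+0.002\tau+C$, and $n\le2m/3$ because $d\ge3$. Equation~\eqref{eq:cells} gives
\begin{equation}
\log R_*\ge m\Big[0.96\Delta-\tfrac23(\Delta+0.002\tau)-C\Big]\ge cm\tau.
\label{eq:smallwin}
\end{equation}

\subsection{Sparse graphs of large degree}

Assume $t\ge t_0$ and $d>t^\gamma$. Then $d$ is as large as we wish, and $\log n\le C\log d$.

Suppose first that a tight family with cell sizes in $[t^{0.52},t^{0.99}]$ covers at least $n/2000$ nodes. If its union has density at most $\rho/2$, Lemma~\ref{lem:win}(ii) gives $\log R_*\ge cm$. Otherwise $E\ge cm$, and Eq.~\eqref{eq:cells} gives
\begin{equation}
\log R_*\ge cm(0.01\tau-C)-\frac{2m}d\log(4dt)-m\ge cm\tau.
\label{eq:largewin}
\end{equation}

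Apply Lemma~\ref{lem:chain}. In case (II), cover $[0,0.529\tau]$ by $529$ intervals of length $0.001\tau$. For one of them, Lemma~\ref{lem:arcs} supplies such a family, because $0.48/529>1/2000$. In case (I), the $H$-orbits supply one if at least $1\%$ of the nodes have $0.52\tau\le x_H\le0.99\tau$.

It remains to treat case (I) when fewer nodes lie in this range. Then the sets
\[
W_-=\{x_H<0.52\tau\},\qquad W_+=\{x_H>0.99\tau\}
\]
satisfy $|W_-|\ge0.49n$ and $|W_+|\ge0.01n$. By Lemma~\ref{lem:win}(ii) we may assume that the density between them exceeds $\rho/2$. So there is an orbit $O\subseteq W_+$ whose nodes each have $d'\ge d/5$ neighbours in $W_-$.

Let $U$ be the set of all neighbours of $O$ in $W_-$. It is a union of at most $d'$ orbits, so $|U|\le d't^{0.52}<n$. Use the blocks $O$, $U$ and the remaining nodes. There are $d'|O|$ edges between $O$ and $U$, and Eqs.~\eqref{eq:logsum} and~\eqref{eq:label} give
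\[
\cL\ge d'|O|(0.48\tau-1),\qquad nS\le|O|\log3n+d't^{0.52}\log30t.
\]
Here $|O|>t^{0.99}$ and $\log n\le C\log d$. For large $t_0$, the label cost and the Occam cost $C\log n$ together are less than half the lower bound on $\cL$. Thus $\log R_*\ge c\,dt^{0.99}\ge cn^{0.99}$. This completes Theorem~\ref{thm:main}(b) for $t\ge t_0$.

\begin{proof}[Proof of Theorem~\ref{thm:cayley}]
For small $c$, the condition $d\le cn$ implies $t\ge t_0$. Choose $G$ with trivial stabilisers, so that every $x_H$ is constant. In both cases of Lemma~\ref{lem:chain}, the cells above then cover $V$, and $E=m$. So Eq.~\eqref{eq:smallwin} or Eq.~\eqref{eq:largewin} applies and gives the first claim.

For any partition, Eqs.~\eqref{eq:R} and~\eqref{eq:info} give $\log R\le m\log K+2m+C\log n$. A maximiser therefore has $\log K\ge c\tau-C$. Decreasing $c$ gives the second claim.
\end{proof}

\subsection{Dense graphs}

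Now assume $1/t_0<\rho\le\frac12$. The orbits of a subgroup may have density close to $\rho$ between every pair. We therefore subdivide orbits according to the phase of a character.

A \emph{pattern} consists of an abelian group $A$ of order $a$, node sets $X_{i,g}$ of size $w$, and node sets $Y_{j,g}$ of size $w'$, where $1\le i,j\le k$ and $g\in A$. We require $f$ to be constant on each $X_{i,g}\times Y_{j,g'}$, with a value that depends only on $i$, $j$ and $g^{-1}g'$. Put $z=aww'$. We use two types of pattern.
\begin{itemize}
\item In \emph{type 1}, all $2ka$ sets are disjoint.
\item In \emph{type 2}, $a$ is prime and the sets $X_{i,g}=Y_{i,g}$ are distinct single nodes.
\end{itemize}

\begin{lemma}\label{lem:phase}
Take a pattern of type 1 with $\nu=1$, or of type 2 with an integer $1\le\nu<a$. Its nodes can be divided into at most $64\nu^2k$ blocks of size at most $z$ so that, with any remaining nodes as one more block,
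\[
\cL\ge\tfrac13\rho^2\nu k^2z.
\]
\end{lemma}

\begin{proof}
Let $F$ be the $ka\times ka$ matrix of the values of $f$ on the pattern. Since $|f|\ge\rho$ off the diagonal, $\|F\|^2\ge\rho^2k^2a^2/2$. The matrix $F$ commutes with translations by $A$. In the basis of characters $\eta$ of $A$, it is therefore a direct sum of $k\times k$ matrices $F_\eta$, with $\sum_\eta\|F_\eta\|^2=\|F\|^2$.

Fix a character $\xi$. Divide the unit circle into $8\nu$ equal half-open arcs, and partition $A$ according to the arc containing $\xi(g)$. Let $\Pi_\xi$ project onto the functions constant on the parts, and put $\lambda_\eta=\|\Pi_\xi\eta\|^2/\|\eta\|^2$. If $\eta\in\{1,\xi,\dots,\xi^\nu\}$, the values of $\eta$ on each part lie in an arc of angle $\pi/4$. In that case $\lambda_\eta\ge\cos^2(\pi/8)$.

Translate this partition by two independent uniform elements of $A$. Use the first translate to group the sets $X_{i,g}$ for each $i$, and the second to group the sets $Y_{j,g}$ for each $j$. Let $\Pi_1,\Pi_2$ be the corresponding projections on $\mathbb C^{ka}$. Their common mean commutes with translations and acts as $\lambda_\eta$ on the $\eta$-component. By independence,
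\[
\mathbb E\,\|\Pi_1F\Pi_2\|^2=\mathbb E\operatorname{tr}(\Pi_1F\Pi_2F^{\mathsf T})=\sum_\eta\lambda_\eta^2\|F_\eta\|^2.
\]

Now choose $\xi$ uniformly. For both types, each $\eta$ belongs to $\{1,\xi,\dots,\xi^\nu\}$ with probability at least $\nu/a$. Since $\cos^4(\pi/8)>\frac23$, some choice gives $\|\Pi_1F\Pi_2\|^2\ge\rho^2\nu k^2a/3$.

For type 1, take the resulting groups of nodes, at most $16k$, as blocks. For type 2, take the common refinement of the two groupings. In either case $\|\Pi f\Pi\|^2\ge ww'\|\Pi_1F\Pi_2\|^2$, and Eq.~\eqref{eq:frob} completes the proof.
\end{proof}

We find a pattern using Sylow subgroups. Let $n_{(p)}$ be the largest power of the prime $p$ dividing $n$. Every orbit of a Sylow $p$-subgroup $Q\le G$ has size at least $n_{(p)}$, since $|G|=n|G_v|$ and $|Q_v|$ divides $|G_v|$. There are two cases, separated by a constant $p_0$ chosen in the first.

\paragraph*{Some prime $p\ge p_0$ divides $n$.}
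A uniform element of $Q$ fixes a given node with probability at most $1/p$. So some $g\in Q$ moves at least $n/2$ nodes. Its nontrivial cycles have lengths $p^j$ with $1\le j\le j_*=\lfloor\log_pn\rfloor$. For some $j$, the cycles of length $p^j$ cover at least $n/(2j_*)$ nodes. On these nodes $g^{p^{j-1}}$ has only cycles of length $p$, say $k$ of them. They form a pattern of type 2 with $a=z=p$.

We have $p^{j_*}\le n\le2j_*kp$. For $p\ge8$ this forces $j_*\le k$, because $p^{j_*-1}\ge2j_*^2$ when $j_*\ge2$. Hence $n\le2k^2p$. Lemmas~\ref{lem:cost} and~\ref{lem:phase} give
\[
\log R_*\ge\tfrac13\rho^2\nu k^2p-kp\log(384\nu^2k^2)-C\nu^4k^2\log2p.
\]
Choose $\nu$, depending on $t_0$, so that the second term is at most a quarter of the first for all $k\ge1$. Then choose $p_0>\max(\nu,8)$ so that the same holds for the third term whenever $p\ge p_0$. We obtain $\log R_*\ge ck^2p\ge cn$.

\paragraph*{All prime factors of $n$ are below $p_0$.}
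For a pattern of type 1, the same lemmas give
\[
\log R_*\ge\tfrac13\rho^2k^2z-2kz\log3n-C(k^2\log2z+k\log n).
\]
So there is a constant $z_0\ge2$ such that $\log R_*\ge k^2$ whenever $z\ge z_0$, $k\ge\log^2n$ and $n$ is large. We construct such a pattern with $k\ge cn^{1/p_0}$.

Some prime $p<p_0$ has $n_{(p)}\ge n^{1/p_0}$. Take a maximal subgroup of a Sylow $p$-subgroup that contains the stabiliser of a node in that Sylow subgroup. It is normal of index $p$, and it splits the Sylow orbit of the node into $p$ equal orbits. Let $\cX$ and $\cY$ be two of them.

We regard nodes as classes of size one, and maintain the following situation. The members of $\cX$ and $\cY$ are pairwise disjoint classes of nodes, of sizes $w$ and $w'$ respectively. The function $f$ has a constant value $F(x,y)$ on $x\times y$ for each $x\in\cX$ and $y\in\cY$. A $p$-group $Q$ acts transitively on each of $\cX$ and $\cY$ and preserves $F$. Fix a power $a$ of $p$ with $z_0\le a<pz_0$, and repeat the following round.

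If $ww'\ge z_0$, stop. The classes form a pattern with trivial group and $k=\min(|\cX|,|\cY|)$.

Otherwise, replace $Q$ by its faithful image on $\cX\cup\cY$. Provided $|\cX|\ge a\cdot a!$, this group has an abelian normal subgroup $A$ of order $a$. To see this, recall that a maximal abelian normal subgroup $A_0$ of a $p$-group is its own centraliser. Thus $|Q|\le|A_0|\cdot|A_0|!$, so $|A_0|\ge a$. Moreover, $A_0$ contains normal subgroups of $Q$ of every order dividing $|A_0|$.

The centraliser $Q'$ of $A$ contains $A$ and has index at most $a!$ in $Q$. All classes in one $Q'$-orbit $O$ have the same stabiliser $A_O$ in $A$. There are two possibilities.

\begin{enumerate}
\item Suppose $A_O=A_{O'}$ for all $Q'$-orbits $O\subseteq\cX$ and $O'\subseteq\cY$. This common subgroup fixes every class, so it is trivial. Thus $A$ acts freely. Its orbits form a pattern of type 1 with $z\ge a\ge z_0$ and $k=\min(|\cX|,|\cY|)/a$. Stop.

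\item Otherwise, after exchanging $\cX$ and $\cY$ if necessary, there are such orbits with $A_O\not\subseteq A_{O'}$. The group $A_O$ is central in $Q'$, so its orbits on $O'$ have a common size between $2$ and $a$. For $x\in O$, $y\in O'$ and $g\in A_O$,
\[
F(x,gy)=F(g^{-1}x,y)=F(x,y).
\]
Merge the classes in each $A_O$-orbit on $O'$. Continue with the group $Q'$, the set $O$ and the set of merged classes.
\end{enumerate}

Each round that does not stop at least doubles $ww'$. It divides $|\cX|$ and $|\cY|$ by at most $a\cdot a!$. There are at most $\lceil\log_2z_0\rceil$ such rounds. Both sets therefore keep at least $cn^{1/p_0}$ classes, which justifies the proviso for large $n$. The final pattern gives $\log R_*\ge cn^{2/p_0}$.

In every range, $\log R_*$ is at least a constant times a fixed positive power of $n$. This proves Theorem~\ref{thm:main}(b). \qed

% ======================================================================
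\section{The Ramsey community number}
\label{sec:kappa}
% ======================================================================

As in Ref.~\cite{ring}, the certainty of a split is the posterior weight of the partition against the null. For the best partition this is $R_*/(1+R_*)$. For a family $\mathcal F$ of graphs and $\frac12\le q<1$, define
\begin{equation}
r_\kappa(\mathcal F,\alpha;q)=\min\Big\{r:\ \frac{R_*}{1+R_*}\ge q\ \text{ for every graph in $\mathcal F$ with $n\ge r$}\Big\}.
\end{equation}
Let $\mathcal V$ be the family of all vertex-transitive graphs with $3\le d\le n-4$. Theorem~\ref{thm:main} gives
\begin{equation}
r_\kappa(\mathcal V,\alpha;q)\le\max\Big\{n_0,\ \Big\lceil\Big(\log\frac q{1-q}\Big)^{1/\delta}\Big\rceil\Big\}<\infty.
\end{equation}
Every infinite family of vertex-transitive graphs outside $\mathcal V$ has $r_\kappa=\infty$. In particular, no partition of a long cycle, into any number of blocks, is preferred to the null. This possibility was left open in Ref.~\cite{ring}.

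The family $\mathcal V$ contains the nonbipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak~\cite{lps}. These are Cayley graphs of fixed degree and girth of order $\log n$, so they are locally trees. By Theorem~\ref{thm:cayley}, their best partitions have $\log R_*\ge cn\log n$ and polynomially many blocks. A finite $r_\kappa$ therefore does not require local structure.

For fixed $d\ge3$, the split persists under degree correction. The partitions of Sec.~\ref{sec:small} have $K=O(n^{0.48})$, and Eqs.~\eqref{eq:R} and~\eqref{eq:info} show that they satisfy $mI-nS\ge cn$. They are thus preferred by any rule whose log evidence ratio for such partitions is $mI-nS+o(n)$. By Stirling's formula, this includes the non-nested degree-corrected description length of Ref.~\cite{peixoto}.

Randomising the edges while keeping the degrees removes the effect. We prove this for the uniform prior by a first-moment count.

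\begin{theorem}\label{thm:random}
Let $\alpha=1$ and fix $d\ge3$. A uniformly random $d$-regular graph on $n$ nodes, with $nd$ even, is split with probability $O(1/n)$.
\end{theorem}

\begin{proof}
Constants here may depend on $d$. For $\alpha=1$ we have $b(e,N')^{-1}=(N'+1)\binom{N'}e$. Given $\sigma$, the model therefore draws the counts $e_{rs}$ independently and uniformly, and then draws a uniform graph with those counts. Let $Z(\sigma)$ be the probability that this graph is $d$-regular, and let $Z_0$ be its value for one block. Averaging over $d$-regular graphs gives
\[
\mathbb E\,R(\sigma)=\Lambda(\sigma)Z(\sigma)/Z_0.
\]

Counting pairings of half-edges shows that the number of $d$-regular graphs with given counts is at most
\[
\frac{\prod_r(dn_r)!}{(d!)^n\prod_{r<s}e_{rs}!\,\prod_r2^{e_{rr}}e_{rr}!}.
\]
The number of all graphs with these counts is $\prod\binom{N_{rs}}{e_{rs}}$, and $\binom{N'}e\ge(N')^e\exp(-e^2/N')/e!$. Put $\varpi=\ee^{-d}d^d/d!$. By Eq.~\eqref{eq:small}, the conditional probability of regularity is at most
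\[
C^K\prod_r\frac{(dn_r)!}{(d!)^{n_r}n_r^{dn_r}}\le C^K\varpi^n\prod_r\sqrt{n_r}.
\]
A random pairing is simple with probability bounded away from zero~\cite{bollobas}. The same count for one block therefore gives $Z_0\ge c\,\varpi^nn^{-3/2}$.

Let block $1$ be largest. Regularity requires $e_{1s}\le dn_s$ for every $s\ne1$, an event of probability at most $[(d+1)/n_1]^{K-1}$. Given the off-diagonal counts, regularity also determines each $e_{rr}$, which takes the required value with probability at most $4/n_r^2$. Since $n_1\ge n/K$,
\[
Z(\sigma)/Z_0\le K^{3/2}(CK/n)^{K-1}.
\]

For each $K$, the weights $\Lambda(\sigma)$ sum to at most one. So the sum of $\mathbb E\,R(\sigma)$ over all partitions with $2\le K\le n/(2C)$ is $O(1/n)$, and Markov's inequality deals with them. For larger $K$ we have $P(\sigma)\le2^{-\binom K2}$, whereas $b(m,N)\ge\ee^{-O(n\log n)}$. These partitions are never preferred when $n$ is large.
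\end{proof}

Three limitations should be kept in view. First, the rule compares individual partitions with the null, so the negative results are not statements about a sum over all partitions. Second, the positive results show that a preferred partition exists, and do not show that a search heuristic will find it. Third, the proof gives a very large $n_0$, which we have not estimated.

% ======================================================================
\section{Conclusions}
\label{sec:conclusions}
% ======================================================================

We have determined which large networks of equivalent nodes are split by the Bernoulli block model with symmetric Beta priors.

There are three findings. (1)~A large vertex-transitive graph is split exactly when its degree and co-degree are both at least three, so these graphs share one finite Ramsey community number. (2)~For Cayley graphs with $d\ge3$ and $d/n$ small, the split saves a constant fraction of the description length and uses at least $(n/d)^c$ blocks. (3)~For the uniform prior and fixed degree, degree-preserving randomisation removes the split with high probability.

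A large Bayes factor for a partition therefore does not by itself show that the nodes differ, or that the wiring is local. Natural next questions are the true value of $r_\kappa(\mathcal V,1;\frac12)$, whether the bound of Theorem~\ref{thm:cayley} extends to all sparse vertex-transitive graphs, and whether a bounded number of blocks always suffices for a split.

\end{document}
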